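# A Short Proof of Fast Arithmetic Computing with Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Siu and Bruck showed that networks of linear threshold elements, with polynomial size, unrestricted fan-in and $O(\log n)$-bit integer weights, can add $n$ $n$-bit numbers in depth 3, multiply two such numbers in depth 4, and sort $n$ of them in depth 4. We give a short, explicit proof of all three results. It rests on one observation: when powers of two are added from the largest to the smallest, the running total cannot pass a multiple of the largest without landing on it. A telescoping sum then expresses each bit of a sum through linear equations, which we test modulo small primes. The same proof gives the depths 2, 3 and 3, known from later work to be optimal in this model. The only outside fact needed for these three constructions is Chebyshev's bound on the size of primes.**

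## I. Introduction

A linear threshold element compares a weighted sum of its inputs with a constant. If its weights may be exponentially large, one element can compare two binary numbers. If they must be small, this is no longer possible, and arithmetic becomes harder because a carry may travel the whole length of the numbers.

Siu and Bruck [1] showed that a few layers suffice nevertheless. With polynomial size and polynomially bounded weights, multiple addition can be done in depth 3, and multiplication and sorting in depth 4. Later work removed one layer from each bound [7, 8].

In this paper we derive all of these bounds, in their improved form, from two short lemmas. The contribution is the proof: the depths are not new, and we make no effort to reduce the polynomial size. Section II fixes the model, Section III describes the earlier proofs and what we borrow from them, and Section IV contains the complete argument.

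## II. Feedforward Networks with Small Weights

Write $[P]$ for 1 if the statement $P$ holds and for 0 otherwise. A *linear form* is an expression
$$L=a_0+a_1z_1+\cdots+a_Mz_M$$
with integer coefficients, in variables $z_i\in\{0,1\}$. The constant $a_0$ counts as a coefficient. A *gate* computes $[L\ge 0]$, and its *weights* are the coefficients of $L$.

A *network* is an acyclic circuit of gates. Its size is the number of gates, and its depth is the largest number of gates on a path from an input to an output. We let $\widehat{LT}_d$ denote the functions computed by networks of depth at most $d$ whose size and weights are bounded in absolute value by a polynomial in the number of inputs.

This is the model of [1], where bits are encoded as $\pm1$. To change the encoding, substitute $z_i=(x_i+1)/2$ and replace $[L\ge0]$ by $\operatorname{sgn}(2L+1)$. The weights remain small integers.

A *signed sum* of gates is an expression $G=\pm g_1\pm\cdots\pm g_s$. It costs no layer of its own, since a gate in the next layer can read $g_1,\dots,g_s$ directly.

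For any integer $S$, let $b_k(S)=\lfloor S/2^k\rfloor \bmod 2$. This is bit $k$ of $S$, and it depends only on $S$ modulo $2^{k+1}$.

Finally, we use Chebyshev's bound: *for $R\ge2$, the $R$-th prime is $O(R\log R)$* [16, Theorem 9].

## III. Earlier Implementations of Arithmetic Functions

The theorems of [1] are stated there without proofs. Two routes to them are known.

The first is block addition; see [2, 4]. One cuts the summands into blocks of about $\log n$ columns and expresses the bits of each block sum through threshold gates. The even and odd block sums are assembled into two numbers. These go into a two-number adder, whose bottom layer must be merged with the preceding stage. Sorting needs a comparison circuit as well [3]. This route gives depth 3 for multiple addition and depth 4 for multiplication.

The second route uses the theorem of Goldmann, Håstad and Razborov [5] that a gate with arbitrary weights can be simulated in $\widehat{LT}_2$. Siu and Roychowdhury [7] built on it to place multiple addition in $\widehat{LT}_2$ and multiplication in $\widehat{LT}_3$. Sorting was placed in $\widehat{LT}_3$ by Siu, Bruck, Kailath and Hofmeister [8]. These depths are optimal in this model [7, 8].

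Goldmann and Karpinski [6] made the simulation explicit, and Hofmeister [9] and Amano and Maruoka [10] simplified it. The last two papers are the closest to ours. They truncate the weights at every binary scale, control the truncation errors, and test the resulting equations modulo primes. Relatedly, Hansen and Podolskii [11] showed that every threshold function is a disjoint OR of polynomially many linear equations.

We keep the test modulo primes, which is not ours. We replace the truncation argument by the exact identity of Lemma 1, which leaves no truncation error to control. There are also no blocks, no two-number adder and no separate comparison circuit.

We are not aware of an earlier use of this identity, but its ingredients are familiar. For the comparison of two numbers, there is a standard decomposition by the first position at which they differ; see [10, 12]. The exact fit of decreasing, divisible sizes is well known in bin packing [13]. Coefficients are split into powers of two in [14], and the pieces are processed in decreasing order in [15]. Our last two layers for sorting are the usual selection by rank, as in [8].

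## IV. Main Results

### A. Addition and Multiplication

Suppose that we add the bits of several numbers one at a time, starting with the most significant column. The running total is always a multiple of the next step, so it cannot jump over a threshold that is also such a multiple. One linear equation detects the step at which it arrives.

**Lemma 1** *Let $w_1\ge\cdots\ge w_N\ge1$ be powers of two, and let $T$ be a positive multiple of $w_1$. For $z_1,\dots,z_N\in\{0,1\}$, put $S_t=w_1z_1+\cdots+w_tz_t$ and $S_0=0$. Then*
$$[S_N\ge T]=\sum_{t=1}^N\,[\,S_{t-1}+S_t+w_t=2T\,].$$

*Proof.* Both $S_{t-1}$ and $T$ are multiples of $w_t$. We claim that the $t$-th equation holds exactly when $S_{t-1}<T\le S_t$. If $z_t=1$, both conditions say that $S_t=T$. If $z_t=0$, both are false: we have $S_{t-1}=S_t$, and the equation would equate an odd multiple of $w_t$ with an even one. Hence the $t$-th term is $[S_t\ge T]-[S_{t-1}\ge T]$, and the sum telescopes. ∎

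These equations still have large coefficients. Testing them modulo many small primes makes the coefficients small, at the price of an error that we can make as small as we need.

**Lemma 2** *Let $S$ be a linear form in $M$ variables, and let $k\ge0$ and $q\ge1$ be integers. Put $K=(M+1)(k+1)$ and $R=2qK^3$. There is a signed sum $G$ of gates on these variables such that, for every input,*
$$\left|\,b_k(S)-G/R\,\right|\le 1/q .$$
*The number of gates and the absolute values of their weights are bounded by a fixed polynomial in $K$ and $q$.*

*Proof.* Reduce the coefficients of $S$ to $\{0,\dots,2^{k+1}-1\}$, which does not change $b_k(S)$, and expand them in binary. Then $S=\sum_{t=1}^N w_tz_t$, where $N\le K$, the $w_t$ are powers of two with $2^k\ge w_1\ge\cdots\ge w_N$, and each $z_t$ is a variable or the constant 1. Variables may repeat. Since $0\le S\le N2^k$, Lemma 1 gives
$$b_k(S)=\sum_{m=1}^N(-1)^{m+1}[S\ge m2^k]=\sum_{m,t=1}^N(-1)^{m+1}[E_{mt}=0],\tag{1}$$
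where $E_{mt}$ is the linear form $S_{t-1}+S_t+w_t-m2^{k+1}$.

Let $p$ range over the first $R$ primes, and define
$$G=\sum_{m,t=1}^N(-1)^{m+1}\sum_p\,[\,p\text{ divides }E_{mt}\,].\tag{2}$$
If $E_{mt}=0$, the inner sum is $R$. Otherwise it is at most $2K$, because $|E_{mt}|\le N2^{k+1}\le 2^{2K}$. Comparing (1) with (2) gives $|G-R\,b_k(S)|\le K^2\cdot2K=R/q$.

It remains to write (2) as a signed sum of gates. Given $E=E_{mt}$ and $p$, reduce the $M+1$ coefficients of $E$ to $\{0,\dots,p-1\}$ and call the resulting form $E'$. Then $0\le E'<(M+1)p$, so
$$[\,p\text{ divides }E\,]=\sum_{j=0}^M\big([E'\ge jp]-[E'\ge jp+1]\big).$$
Altogether there are at most $2(M+1)K^2R$ gates. Their weights are $O((M+1)R\log R)$ by Chebyshev's bound. ∎

With $q=3$ we obtain
$$b_k(S)=[\,2G\ge R\,].\tag{3}$$
Thus bit $k$ of any linear form in $M$ variables is computed in two layers, with size and weights polynomial in $M$ and $k$. The first two theorems follow at once.

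**Theorem 1** *Adding $n$ numbers of $n$ bits each is in $\widehat{LT}_2$, and hence in $\widehat{LT}_3$.*

*Proof.* The sum is a linear form in the $n^2$ input bits and has at most $2n$ bits. Apply (3) to each of them. ∎

**Theorem 2** *Multiplying two $n$-bit numbers is in $\widehat{LT}_3$, and hence in $\widehat{LT}_4$.*

*Proof.* Let the numbers be $\sum_i x_i2^i$ and $\sum_j y_j2^j$. The first layer computes $u_{ij}=x_iy_j=[x_i+y_j\ge2]$. The product is the linear form $\sum_{i,j}2^{i+j}u_{ij}$. Apply (3) to each of its $2n$ bits. ∎

### B. Sorting

The input is now a list $X_1,\dots,X_n$ of $n$-bit numbers, to be output in nondecreasing order with repetitions kept. A comparison is itself a bit of a linear form, so Lemma 2 lets one layer estimate the rank of every number.

**Theorem 3** *Sorting $n$ numbers of $n$ bits each is in $\widehat{LT}_3$, and hence in $\widehat{LT}_4$.*

*Proof.* Order the numbers by value, breaking ties by index. For $j\ne i$, the number $X_j$ precedes $X_i$ exactly when $X_i-X_j\ge[j>i]$. The indicator of this event is
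$$c_{ij}=b_n\big(2^n+X_i-X_j-[j>i]\big),$$
since the argument of $b_n$ lies between $0$ and $2^{n+1}-1$. The ranks $r_i=\sum_{j\ne i}c_{ij}$ form a permutation of $0,\dots,n-1$.

Apply Lemma 2 to each $c_{ij}$, with $M=2n$, $k=n$ and $q=6n$. The value of $R$ is the same for all pairs. Adding over $j$, we get signed sums $G_i$ of first-layer gates with $|G_i/R-r_i|\le1/6$.

Let $x_{i\ell}$ be bit $\ell$ of $X_i$. Then $2G_i/R+x_{i\ell}$ is within $1/3$ of the integer $2r_i+x_{i\ell}$. So for $a=1,\dots,2n$ the function
$$H_{i,\ell,a}=[\,2r_i+x_{i\ell}\ge a\,]=[\,4G_i+2Rx_{i\ell}\ge(2a-1)R\,]$$
is a second-layer gate with polynomially bounded weights. There are $2n^3$ such gates.

For $0\le r<n$, bit $\ell$ of the number of rank $r$ is
$$\sum_i[\,2r_i+x_{i\ell}=2r+1\,]=\sum_i\big(H_{i,\ell,2r+1}-H_{i,\ell,2r+2}\big).$$
This sum is 0 or 1, and a third-layer gate outputs it by testing whether it is at least 1. ∎

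### C. Extension to arbitrary threshold functions

Lemma 2 places no restriction on the coefficients of $S$, so it also yields the single-gate simulation of [5]. For this extension only, we use one more published fact [17]: every threshold function of $n$ Boolean variables with real weights can be realized with integer weights of $O(n\log n)$ bits.

**Theorem 4** *Every linear threshold function of $n$ Boolean variables, with arbitrary real weights, is in $\widehat{LT}_2$.*

*Proof.* Write the function as $[L\ge0]$, where $L$ is a linear form with $|L|<2^k$ on all inputs and $k=O(n\log n)$. It equals $b_k(L+2^k)$, and (3) applies. ∎

## V. Conclusion

We have obtained multiple addition, multiplication and sorting in depths 2, 3 and 3, with polynomial size and $O(\log n)$-bit weights. This includes the three theorems of [1]. All three networks come from formula (2), which is a telescoping sum tested modulo small primes.

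The price of the short argument is a size bound of high degree. Where the number of gates matters, block addition and the constructions of [10, 12] remain preferable for the functions they treat.
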